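# Exactly Truthful Data Acquisition at the Optimal Oracle Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer who selects training data using a few approximate gradients may buy more from a seller who raises its price. No payments make such a rule truthful. Ilyas, Saberi and Velegkas (2026) obtain an approximately truthful single-call mechanism by regularizing the objective, and describe a trilemma between compute, truthfulness and utility. We show that exact truthfulness costs only logarithmic factors in the number of oracle calls. For a class of losses that contains their linear regression objective, one run with $T$ gradients of adversarial error $\epsilon$ gives a mechanism that is exactly truthful in expectation and has relative excess loss $\tilde O(T^{-2}+\epsilon^{2/3})$. The dependence on the number of sellers is logarithmic. On this class the rate $T^{-2}$ is optimal even without incentives. The solution concept cannot be strengthened at this rate: universally truthful mechanisms with normalized payments lose $\tilde\Omega(T^{-1})$.

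## 1. Introduction

Deciding which training data to buy is an optimization problem whose gradients are expensive to estimate. When sellers report their own costs, an inexact solution also affects incentives. By the characterization of Myerson (1981), the quantity bought from a seller must never increase with its report, and an arbitrarily small numerical error can violate this condition.

Ilyas, Saberi and Velegkas (2026), henceforth ISV, introduced a model of this problem. Their main mechanism combines two results. Adding a strongly convex term makes inexact gradient descent monotone up to an additive error $\xi$ (their Theorem 3). A single run then supports payments under which a misreport gains at most $\xi$ times the width of the cost range (their Theorem 4 and Corollary 2).

Their bound on $\xi$ is positive for every finite regularization strength. At fixed compute, driving it to zero requires unbounded regularization, at which point the allocation ignores the data. We show that a finite computation with inexact gradients can give $\xi=0$ together with nearly optimal loss.

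### 1.1. Informal model

There are $k$ sellers with private per-sample costs. The buyer has a budget on the cost of the data it orders, and it learns about its loss through an *attribution oracle* that returns approximate gradients. The errors may be biased, may depend arbitrarily on the query and the prices, and may be known to the sellers. All oracle calls are counted, including those used to compute payments.

### 1.2. Informal Results

Let $1+\eta$ be the target approximation ratio. In this section the smoothness of the loss and the range of costs are fixed, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $k$ and $1/\eta$.

**Exact truthfulness from one run.** We give a deterministic, exactly monotone allocation rule that makes $\tilde O(\eta^{-1/2})$ oracle calls of accuracy $\tilde\Theta(\eta^{3/2})$. A single run of it yields an exactly truthful-in-expectation $(1+\eta)$-approximation (Theorem 2).

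**Linear regression.** In dimension $d$, the entire mechanism takes $\tilde O(kd^2\eta^{-1/2}+d^2\eta^{-3/2})$ arithmetic operations (Theorem 3).

**Optimality.** Every randomized algorithm needs $\tilde\Omega(\eta^{-1/2})$ calls, even with public costs and exact gradients. Every universally truthful mechanism with normalized payments needs $\tilde\Omega(\eta^{-1})$ calls (Theorem 4).

### 1.3. Overview of Techniques

We round reports to a geometric grid and add a small entropy term to the objective. Suppose a seller moves up one grid step and is allocated more. An exchange argument shows that the two computed allocations are then nearly optimal for the same prices, so smoothness forces their gradients to be close. Under entropy regularization, however, nearly equal gradients and a higher price imply a smaller share. This is a contradiction.

The argument needs a solver that is accurate in objective value and also in the logarithm of every coordinate. We show that an accelerated method has both properties despite oracle errors.

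For the lower bounds, each of many sellers has a possible substitute that is hard to find. A good allocation need not locate any substitute when the sellers are cheap. Universally truthful payments, in contrast, reveal which sellers are replaceable.

### 1.4. Related work

**Truthfulness with inexact solvers.** ISV is the closest work. Horel et al. (2014) and Elbassioni et al. (2015) also obtain approximate truthfulness from approximately solved convex programs. Dughmi et al. (2011) obtain exact truthfulness in expectation by refining a solution to unbounded precision when necessary. Our precision and number of calls are fixed in advance.

Rounding bids is a standard device (Briest et al., 2011), and Hartline and Lucier (2010) use a strict monotonicity margin to absorb estimation errors in Bayesian mechanisms. Huang and Kannan (2012) study truthful entropy-regularized optimization with exact solutions. General black-box reductions to dominant-strategy truthfulness face strong lower bounds (Chawla et al., 2012; Banihashem et al., 2026). Our construction uses the structure of the loss.

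**Computing payments.** Our single-run payment rule is the self-resampling rule of Babaioff et al. (2015), which ISV adapted to procurement; see also Wilkens and Sivan (2012). Our contribution is the monotone rule to which it is applied. Babaioff et al. (2013) and Dobzinski and Ron (2021) show that payments can require more communication than allocations. Theorem 4(ii) is a gradient-query counterpart that covers every nearly optimal allocation rule.

**First-order methods.** Our iteration is a standard form of acceleration (Nesterov, 2005; Tseng, 2008). That bounded gradient errors need not accumulate was shown by d'Aspremont (2008). Guzmán and Nemirovski (2015) proved the $\tilde\Omega(T^{-2})$ rate for deterministic methods in $\ell_1$ geometry. Our hard instances use their idea of a locally smoothed maximum. They also use random sign vectors and a norm term, as in Diakonikolas and Guzmán (2020), and an ordered inspection argument in the spirit of Braun et al. (2017).

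## 2. Formal Model

**Definitions and setup.** There are $k\ge2$ sellers, and units are chosen so that their costs $c_i$ lie in $[1,\rho]$. An allocation $w\in\mathbb R_{\ge0}^k$ lists expected sample counts. It is feasible at $c$ if $\langle c,w\rangle\le B$. As in ISV, this budget constrains costs rather than payments. We write $\Delta_k$ for the simplex. Logarithms are natural, and logarithms and quotients of vectors are taken coordinatewise.

The loss is $F(w)=1/g(w)$, where $g$ plays the role of an effective sample size. Put $D(x,y)=\langle\nabla g(y),x\rangle-g(x)$.

**Definition 1** (Regular loss). *The loss is $\Lambda$-regular if $g$ is concave, homogeneous of degree one and continuously differentiable on $\mathbb R^k_{\ge0}\setminus\{0\}$, and for all $x,y\in\Delta_k$ and all $j$,*

$$1\le\partial_jg(x)\le\Lambda,\qquad \|\nabla g(x)-\nabla g(y)\|_\infty^2\le2\Lambda D(x,y).$$

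Homogeneity makes $\nabla g$ constant on rays and gives $g(w)=\langle\nabla g(w),w\rangle$. Hence $D$ is the Bregman divergence of $-g$, and the second condition is a standard form of smoothness.

ISV state their Theorem 3 for smooth convex objectives whose exact optimizer is assumed monotone, and they verify monotonicity for regression using homogeneity. We assume homogeneity throughout. Section 3.4 shows that their regression objective is regular.

### 2.1. The data acquisition problem

Let $\mathrm{OPT}(c)=\min\{F(w):\langle c,w\rangle\le B\}$. At prices $p\in[1,\rho]^k$, budget shares $\pi\in\Delta_k$ buy the allocation $B\pi/p$. Write $g_p(\pi)=g(\pi/p)$.

**Definition 2** (Attribution oracle). *An $\epsilon$-oracle is any map $O$ with $\|O(\pi,p)-\nabla g_p(\pi)\|_\infty\le\epsilon$ for all $\pi$ and $p$.*

The oracle of ISV returns an estimate $\tau$ of $\nabla f(\pi)$, where $f=1/g_p$, with Euclidean error $\epsilon'$. Since $f=-\langle\nabla f,\pi\rangle\ge1/\Lambda$ and $\nabla g_p=-\nabla f/f^2$, the vector $-\tau/\langle\tau,\pi\rangle^2$ implements an $O(\Lambda^2\epsilon')$-oracle whenever $\epsilon'\le1/(2\Lambda)$.

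### 2.2. The mechanism design problem

A mechanism maps reports $b\in[1,\rho]^k$ and a random seed to an allocation $w$, always feasible at $b$, and to payments $P_i$. Seller $i$ has utility $P_i-c_iw_i$. The mechanism is:

- a *$(1+\eta)$-approximation* if $\mathbb E F(w)\le(1+\eta)\mathrm{OPT}(b)$ for every $b$;
- *truthful in expectation* if, for every $b_{-i}$, reporting $c_i$ maximizes expected utility over the seed;
- *ex-post individually rational (IR)* if a truthful seller never has negative utility;
- *universally truthful with normalized payments* if it is truthful for every seed, and a truthful seller of cost $\rho$ has utility zero.

We use Myerson's characterization (Myerson, 1981; ISV, Theorem 2). A deterministic mechanism is truthful with normalized payments if and only if each $w_i$ is nonincreasing in $b_i$ and

$$P_i(b)=b_iw_i(b)+\int_{b_i}^{\rho}w_i(t,b_{-i})\,dt.\tag{1}$$

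The same conditions on expected allocations and payments imply truthfulness in expectation.

## 3. Main Results and Proof Overviews

### 3.1. Setup: The Regularized Objective

Fix a $\Lambda$-regular loss and $\eta\in(0,1]$. Set

$$L=\Lambda\rho,\qquad \alpha=\frac{\eta}{16\rho\log k},\qquad \theta=\sqrt{\frac{\alpha}{2L}}\le\frac12,\qquad h=\frac\eta8,\qquad \delta=\frac{h}{13\rho},$$

$$n=\left\lceil\frac4\theta\log\frac{20L}{\delta}\right\rceil,\qquad \epsilon=\frac{\theta\delta}{20}.$$

Let $H$ be Shannon entropy, and put $\Psi_p=g_p+\alpha H$. Its unique maximizer $\pi^p$ on $\Delta_k$ is positive and satisfies

$$\pi^p=\operatorname{softmax}\big(\nabla g_p(\pi^p)/\alpha\big).\tag{2}$$

**Definition 3** (Accurate shares). *A point $\pi\in\Delta_k$ is accurate at $p$ if*

$$\Psi_p(\pi^p)-\Psi_p(\pi)\le\delta^2/L\qquad\text{and}\qquad\|\log\pi-\log\pi^p\|_\infty\le\delta/\alpha.$$

### 3.2. Data acquisition with inexact gradients

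**Can an inexact method find accurate shares?** The second condition in Definition 3 applies even to sellers whose optimal shares are exponentially small. We meet it by removing the early iterates from the final average.

**Algorithm 1** (Accelerated acquisition at prices $p$)

1. Set $s_0=0$ and $x_0=z_0=\mathbf 1/k$.
2. For $t=0,\dots,3n-1$, compute
$$y_t=(1-\theta)x_t+\theta z_t,\qquad \tau_t=O(y_t,p),\qquad s_{t+1}=(1-\theta)s_t+\theta\tau_t,$$
$$z_{t+1}=\operatorname{softmax}(s_{t+1}/\alpha),\qquad x_{t+1}=(1-\theta)x_t+\theta z_{t+1}.$$
3. Return $\pi=(x_{3n}-\omega x_{2n})/(1-\omega)$, where $\omega=(1-\theta)^n$.

**Proposition 1.** *For every $\epsilon$-oracle and every $p$, the output of Algorithm 1 is accurate at $p$.*

The proof is in Appendix B.1. A potential argument bounds the objective gap. Smoothness then places all late gradients near $\nabla g_p(\pi^p)$, which controls the coordinates through (2).

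### 3.3. Mechanism design

**Does accuracy imply monotonicity?** It does, once prices are separated by a factor $e^h$.

**Theorem 1** (Monotonicity of approximate optimizers). *Let $p,p'\in[1,\rho]^k$ agree except that $p_i'=e^hp_i$. If $\pi$ is accurate at $p$ and $\pi'$ is accurate at $p'$, then $\pi_i'/p_i'<\pi_i/p_i$.*

The proof is in Appendix B.2. It assumes no relation between the errors in $\pi$ and $\pi'$.

Define an allocation rule $A$ as follows. Round each report $b_i$ up to the nearest point $p_i$ of $\{\rho e^{-lh}:l=0,1,\dots\}$, run Algorithm 1 at $p$, and return $A(b)=B\pi/p$. By Proposition 1 and Theorem 1, $A_i$ is nonincreasing in $b_i$ for every $\epsilon$-oracle.

**Can the same run determine the payments?** We apply the transformation of Babaioff et al. (2015) with $q=\eta/(8\rho)$.

1. Mark each seller independently with probability $q$.
2. For an unmarked seller, set $X_i=b_i$. For a marked seller, set $X_i=\rho-(\rho-b_i)U_i^{1/(1-q)}$, with independent uniform $U_i\in[0,1]$.
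3. Allocate $w=A(X)$. Pay $b_i$ per sample to an unmarked seller and $b_i+(\rho-b_i)/q$ per sample to a marked seller.

**Theorem 2** (Main theorem). *For every $\Lambda$-regular loss and $\eta\in(0,1]$, this mechanism runs Algorithm 1 once, making*

$$T=O\left(\rho\sqrt{\frac{\Lambda\log k}{\eta}}\,\log\frac{2\Lambda\rho}{\eta}\right)\quad\text{calls of accuracy}\quad\epsilon=\Theta\left(\frac{\eta^{3/2}}{\rho^2\sqrt{\Lambda\log k}}\right).$$

*For every $\epsilon$-oracle, it is exactly truthful in expectation, ex-post IR, always feasible, and a $(1+\eta)$-approximation.*

For fixed $\Lambda$ and $\rho$, solving for $\eta$ gives $\eta=\tilde O(T^{-2}+\epsilon^{2/3})$. The proof is in Appendix B.3. Appendix B.4 treats oracles that occasionally fail. It also shows that two runs allow a deterministic allocation with total payment at most $\rho B$.

### 3.4. Mechanism design for linear regression

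**What is the total arithmetic cost?** We use the objective of ISV's Section 3.4, rescaled to

$$F(w)=\tfrac1d\operatorname{tr}S(w)^{-1},\qquad S(w)=\sum_jw_j\Sigma_j,\qquad I\preceq\Sigma_j\preceq\kappa I.$$

As in their model, the matrices $\Sigma_j$ are known. We count operations on real numbers.

**Theorem 3.** *This loss is $2\kappa^3$-regular. For fixed $\kappa$ and $\rho$, there is a single-run $(1+\eta)$-approximate mechanism that is exactly truthful in expectation and ex-post IR, and whose worst-case operation count is*

$$\tilde O\left(\frac{d^2}{\sqrt\eta}\left(k+\min\left\{d,\frac1{d\eta^2}\right\}\right)\right)\le\tilde O\left(\frac{kd^2}{\eta^{1/2}}+\frac{d^2}{\eta^{3/2}}\right).$$

For comparison, ISV charge $O(kd^2\sqrt\kappa/\epsilon)$ for each call to their oracle. The proof, in Appendix C, draws the probes of the trace estimator of Hutchinson (1989) once, independently of the reports. Every draw defines a regular loss, so sampling error has no effect on truthfulness.

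### 3.5. Lower bounds

**Can the rate or the solution concept be improved?** The rate cannot be improved beyond logarithmic factors, and universal truthfulness is incompatible with it.

**Theorem 4.** *There is an absolute constant $\Lambda_0$ such that, for $\rho=2$ and all sufficiently small $\eta$, each of the following holds for some $k=O(\eta^{-2})$, even with an exact oracle.*

*(i) Every randomized algorithm that is a $(1+\eta)$-approximation on all $\Lambda_0$-regular losses makes $\Omega\big(1/(\sqrt\eta\log(1/\eta))\big)$ calls in the worst case.*

*(ii) Every such mechanism that is universally truthful with normalized payments makes $\Omega\big(1/(\eta\log^2(1/\eta))\big)$ calls in the worst case.*

The proof is in Appendix D. Since $A$ is already deterministic and monotone, the additional cost in (ii) is due to payments.

## 4. Conclusion

For regular losses, exact truthfulness in expectation is compatible with a single run and, up to logarithms, with the optimal number of oracle calls. Three questions remain. We do not know whether oracle accuracy of order $\eta^{3/2}$ is necessary, or whether the bound for universal truthfulness is attainable. Our lower bounds also concern the class of regular losses, and we do not know whether they hold for regression alone.

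## A. Preliminaries

Put $D_p(\pi,\sigma)=D(\pi/p,\sigma/p)$ and $E_p(\pi,\sigma)=D_p(\pi,\sigma)+\alpha\,\mathrm{KL}(\pi\|\sigma)$. On the simplex these are the Bregman divergences of $-g_p$ and $-\Psi_p$. By (2),

$$\Psi_p(\pi^p)-\Psi_p(\pi)=E_p(\pi,\pi^p).\tag{3}$$

We use Pinsker's inequality, $\mathrm{KL}(\pi\|\sigma)\ge\frac12\|\pi-\sigma\|_1^2$.

**Lemma 1.** *For $p\in[1,\rho]^k$, the function $g_p$ and its partial derivatives take values in $[1/\rho,\Lambda]$ on $\Delta_k$. For $\pi,\sigma\in\Delta_k$,*

$$\|\nabla g_p(\pi)-\nabla g_p(\sigma)\|_\infty^2\le2LD_p(\pi,\sigma)\le L^2\|\pi-\sigma\|_1^2.$$

*Proof.* The first claim follows from $\nabla g_p(\pi)=\nabla g(\pi/p)/p$ and Euler's identity. Let $x,y$ be the normalizations of $\pi/p,\sigma/p$ to the simplex. Homogeneity gives $D_p(\pi,\sigma)=\|\pi/p\|_1D(x,y)\ge D(x,y)/\rho$, so Definition 1 yields the left inequality.

Averaging it with its version for $(\sigma,\pi)$ gives

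$$\|\nabla g_p(\pi)-\nabla g_p(\sigma)\|_\infty^2\le L\langle\nabla g_p(\sigma)-\nabla g_p(\pi),\pi-\sigma\rangle.$$

Thus $\nabla g_p$ is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$. Integrating along a segment gives the right inequality. ∎

## B. Omitted Details from Sections 3.2 and 3.3

### B.1. Proof of Proposition 1

Write $\pi^*=\pi^p$, $G=\nabla g_p(\pi^*)$ and $r=\delta/10$. Our parameters satisfy $\alpha=2L\theta^2$, $\epsilon=\theta r/2$ and $e^{-\theta n/4}\le r/(2L)$. In particular, $\omega\le(r/2L)^4$. Define

$$u_t=\Psi_p(\pi^*)-\Psi_p(x_t)+\alpha\,\mathrm{KL}(\pi^*\|z_t).$$

**Step 1: The potential contracts.** We have $x_{t+1}-y_t=\theta(z_{t+1}-z_t)$. Lemma 1 and the inequality $\langle\nabla g_p(y_t),\cdot\rangle\ge g_p(\cdot)$ give

$$\begin{aligned}g_p(x_{t+1})&\ge\langle\nabla g_p(y_t),x_{t+1}\rangle-\tfrac{L\theta^2}{2}\|z_{t+1}-z_t\|_1^2\\&\ge(1-\theta)g_p(x_t)+\theta g_p(\pi^*)+\theta\langle\nabla g_p(y_t),z_{t+1}-\pi^*\rangle-\tfrac{L\theta^2}{2}\|z_{t+1}-z_t\|_1^2.\end{aligned}$$

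Concavity gives $H(x_{t+1})\ge(1-\theta)H(x_t)+\theta H(z_{t+1})$.

On the simplex, $\theta\langle\tau_t,z\rangle+\theta\alpha H(z)-(1-\theta)\alpha\,\mathrm{KL}(z\|z_t)$ differs from $\langle s_{t+1},z\rangle+\alpha H(z)$ by a constant. Its value at $z_{t+1}$ therefore exceeds its value at $\pi^*$ by $\alpha\,\mathrm{KL}(\pi^*\|z_{t+1})$. That is,

$$\begin{aligned}&\theta\big[\langle\tau_t,z_{t+1}-\pi^*\rangle+\alpha H(z_{t+1})-\alpha H(\pi^*)\big]\\&\qquad=\alpha\,\mathrm{KL}(\pi^*\|z_{t+1})+(1-\theta)\alpha\big[\mathrm{KL}(z_{t+1}\|z_t)-\mathrm{KL}(\pi^*\|z_t)\big].\end{aligned}$$

Combine these three relations. Since $(1-\theta)\alpha\ge L\theta^2$, the term $\mathrm{KL}(z_{t+1}\|z_t)$ absorbs the quadratic term by Pinsker's inequality. We obtain

$$u_{t+1}\le(1-\theta)u_t+\theta\epsilon\|z_{t+1}-\pi^*\|_1.$$

Moreover, $\epsilon\|z_{t+1}-\pi^*\|_1\le\epsilon\sqrt{2u_{t+1}/\alpha}\le u_{t+1}/2+\epsilon^2/\alpha$. Hence

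$$u_{t+1}-\frac{2\epsilon^2}{\alpha}\le\frac{1-\theta}{1-\theta/2}\left(u_t-\frac{2\epsilon^2}{\alpha}\right).$$

The ratio is at most $e^{-\theta/2}$, and $u_0=g_p(\pi^*)-g_p(x_0)\le L$. For $t\ge n$ it follows that

$$Lu_t\le L^2e^{-\theta t/2}+\epsilon^2/\theta^2\le r^2.\tag{4}$$

**Step 2: Late iterates are accurate in every coordinate.** Let $t\ge n$. By (3), (4) and Lemma 1, $\|\nabla g_p(x_t)-G\|_\infty\le\sqrt2r$. By Pinsker's inequality, both $x_t$ and $z_t$ are within $\sqrt{2u_t/\alpha}\le r/(L\theta)$ of $\pi^*$ in $\ell_1$. Thus $\|y_t-x_t\|_1\le2r/L$, and

$$\|\tau_t-G\|_\infty\le\epsilon+2r+\sqrt2r\le4r.$$

The vector $s_n$ is a convex combination of $0$ and oracle answers, so $\|s_n-G\|_\infty\le\Lambda+\epsilon\le2L$. For $t\ge2n$ we get $\|s_t-G\|_\infty\le2L\omega+4r\le5r$. By (2), coordinatewise,

$$e^{-\delta/\alpha}\pi^*\le z_t\le e^{\delta/\alpha}\pi^*.$$

The output $\pi$ is a convex combination of $z_{2n+1},\dots,z_{3n}$ and satisfies the same bounds.

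**Step 3: The output has a small gap.** Recall that $x_{3n}=(1-\omega)\pi+\omega x_{2n}$. Concavity gives $g_p(x_{3n})-g_p(\pi)\le\omega\langle\nabla g_p(\pi),x_{2n}-\pi\rangle\le L\omega$.

The entropy of a mixture is at most the average entropy plus the entropy of the weights. Therefore $H(x_{3n})-H(\pi)\le\omega\log k+2\sqrt\omega$. Since $\alpha\log k\le L$ and $2\alpha\le L$,

$$\Psi_p(x_{3n})-\Psi_p(\pi)\le3L\sqrt\omega\le r^2/L.$$

With (4), the gap of $\pi$ is at most $2r^2/L\le\delta^2/L$. ∎

### B.2. Proof of Theorem 1

**Step 1: Express both solutions at prices $p$.** Let $a=p/p'$, so $a_i=e^{-h}$ and all other entries are one. Write $\pi^*=\pi^p$, and define

$$\sigma_j=a_j\pi'_j/Z,\qquad\sigma^*_j=a_j\pi_j^{p'}/Z^*,$$

where the normalizing constants $Z,Z^*$ lie in $[e^{-h},1]\subset[1/2,1]$. Since $\pi_i'/p_i'=Z\sigma_i/p_i$, it suffices to prove $\sigma_i<\pi_i$.

Homogeneity gives $ZD_p(\sigma,\sigma^*)=D_{p'}(\pi',\pi^{p'})$. Next, $\psi(x,y)=x\log(x/y)-x+y$ is nonnegative and $a_j\le1$, so

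$$\mathrm{KL}(\pi'\|\pi^{p'})\ge\sum_ja_j\psi(\pi_j',\pi_j^{p'})=Z\,\mathrm{KL}(\sigma\|\sigma^*)+\psi(Z,Z^*)\ge Z\,\mathrm{KL}(\sigma\|\sigma^*).$$

Accuracy and (3) now imply

$$E_p(\pi,\pi^*)\le\delta^2/L,\qquad E_p(\sigma,\sigma^*)\le2\delta^2/L.\tag{5}$$

**Step 2: The price increase acts as a linear penalty.** Because $\nabla g$ is constant on rays, $\partial_jg_p(\sigma^*)=\partial_jg_{p'}(\pi^{p'})/a_j$. Applying (2) at $p'$ gives, for some scalar $\mu$,

$$\nabla g_p(\sigma^*)-\alpha\log\sigma^*=\mu\mathbf1+\beta e_i,\tag{6}$$

where

$$\beta=(e^h-1)\,\partial_ig_{p'}(\pi^{p'})+\alpha h\ge h/\rho=13\delta.$$

**Step 3: A violation forces the gradients to be close.** Suppose $\sigma_i\ge\pi_i$. Expanding the Bregman divergences and using (2) and (6),

$$\begin{aligned}&E_p(\sigma,\pi^*)+E_p(\pi,\sigma^*)-E_p(\pi,\pi^*)-E_p(\sigma,\sigma^*)\\&\qquad=\langle\nabla\Psi_p(\pi^*)-\nabla\Psi_p(\sigma^*),\sigma-\pi\rangle=\beta(\pi_i-\sigma_i)\le0.\end{aligned}$$

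By (5), $E_p(\pi,\sigma^*)\le3\delta^2/L$. Lemma 1, applied to the pairs $(\pi,\sigma^*)$ and $(\pi,\pi^*)$, gives

$$\|\nabla g_p(\sigma^*)-\nabla g_p(\pi^*)\|_\infty\le(\sqrt6+\sqrt2)\delta\le4\delta.\tag{7}$$

**Step 4: Contradiction.** Since $\sigma_i\ge\pi_i$, some $j\ne i$ has $\sigma_j\le\pi_j$. Then

$$0\le\alpha\log\frac{\sigma_i/\sigma_j}{\pi_i/\pi_j}\le4\delta+\alpha\log\frac{\sigma_i^*/\sigma_j^*}{\pi_i^*/\pi_j^*}\le4\delta+8\delta-\beta<0.$$

The second inequality uses the coordinatewise accuracy of $\pi$ and $\pi'$; the factors $a$, $Z$ and $Z^*$ cancel. The third uses (2), (6) and (7). ∎

### B.3. Proof of Theorem 2

The bounds on $T=3n$ and $\epsilon$ follow from Section 3.1. Let $p$ be the rounding of $X$. Since $b\le X\le p$, we have $\langle b,w\rangle\le\langle p,w\rangle=B$. Each seller is paid at least its report per sample, which gives ex-post IR.

**Step 1: Truthfulness.** We recall the calculation of Babaioff et al. (2015). Fix $b_{-i}$. Let $a(t)$ be the expected allocation of seller $i$ when $X_i=\rho-t$. It is bounded, and it is nondecreasing because $A$ is monotone.

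For a report $b_i=\rho-v$ with $v>0$, the expected allocation conditional on being marked is

$$M(v)=\mathbb E\,a\big(vU_i^{1/(1-q)}\big)=(1-q)v^{q-1}\int_0^va(t)t^{-q}\,dt.$$

Put $M(0)=a(0)$. The overall expected allocation $(1-q)a(v)+qM(v)$ is nondecreasing in $v$.

The expected payment in excess of $b_iw_i$ is $vM(v)$. This function is absolutely continuous, vanishes at zero, and has derivative $(1-q)a(v)+qM(v)$ almost everywhere. Hence (1) holds in expectation.

**Step 2: Approximation.** Since $0\le H\le\log k$ and $\max g_p\ge1/\rho$, Proposition 1 gives

$$g_p(\pi)\ge\max_{\Delta_k}g_p-\alpha\log k-\delta^2/L\ge(1-\eta/8)\max_{\Delta_k}g_p.$$

Thus $F(w)\le\mathrm{OPT}(p)/(1-\eta/8)$.

Let $w^*$ be optimal at $b$. Rescaling it to cost $B$ at $p$ shows that $\mathrm{OPT}(p)\le\mathrm{OPT}(b)\langle p,w^*\rangle/B$. Finally, $\mathbb Ep_i\le e^h(b_i+q\rho)\le e^{\eta/8}(1+\eta/8)b_i$. Therefore

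$$\mathbb EF(w)\le\frac{e^{\eta/8}(1+\eta/8)}{1-\eta/8}\,\mathrm{OPT}(b)\le(1+\eta)\mathrm{OPT}(b).\qquad∎$$

### B.4. Two variants

**Bounded payments.** With a second run, one can use the random-counterfactual idea of Archer et al. (2003). Allocate $w=A(b)$, with shares $\pi$, and pay every seller $b_iw_i$. Draw a seller $I\sim\pi$ and a uniform $t\in[b_I,\rho]$, and pay $I$ the bonus $(\rho-b_I)A_I(t,b_{-I})/\pi_I$.

Identity (1) holds in expectation. By monotonicity the bonus is at most $(\rho-b_I)B/p_I\le(\rho-1)B$, so the total payment never exceeds $\rho B$.

**Oracles that can fail.** Suppose each call violates its error bound with conditional probability at most $\chi=\eta h/(2TkL)$, and let $\eta\le1/2$. Following the mixing idea of Hartline and Lucier (2010), replace the output shares by $(1-\eta)\pi+\eta\mathbf1/k$.

When a price rises by one grid step, the uniform part lowers that seller's allocation by at least $\eta Bh/(k\rho)$. Failures in the two runs raise its expectation by at most $2T\chi B$, which is no larger. The expected allocation is therefore monotone, and Step 1 of Appendix B.3 gives exact truthfulness in expectation over all randomness. Any shares achieve ratio at most $L$ by Lemma 1, so the approximation ratio is $1+O(\eta)$.

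## C. Proof of Theorem 3

For $Z\in\mathbb R^{d\times R}$ with $\|Z\|_F=1$, put $F_Z(w)=\operatorname{tr}(Z^\top S(w)^{-1}Z)$. The choice $Z=I/\sqrt d$ gives $F$.

**Step 1: Every $F_Z$ is $2\kappa^3$-regular.** For $g=1/F_Z$,

$$g(w)=\min\{\operatorname{tr}(U^\top S(w)U):\langle Z,U\rangle=1\},$$

with minimizer $U_w=g(w)S(w)^{-1}Z$. So $g$ is concave and homogeneous, and differentiation gives $\partial_jg(w)=\operatorname{tr}(U_w^\top\Sigma_jU_w)$.

For $x\in\Delta_k$ we have $1\le\|U_x\|_F^2\le g(x)\le\kappa$, and hence $1\le\partial_jg\le\kappa^2$. Since $S(x)U_x$ is a multiple of $Z$, it is orthogonal to $U_y-U_x$. Therefore

$$D(x,y)=\operatorname{tr}\big((U_y-U_x)^\top S(x)(U_y-U_x)\big)\ge\|U_y-U_x\|_F^2.$$

Also $|\partial_jg(x)-\partial_jg(y)|\le2\kappa^{3/2}\|U_x-U_y\|_F$. Together these prove the claim.

**Step 2: One draw of probes approximates $F$ everywhere.** Let $Z$ have independent entries $\pm1/\sqrt{dR}$, and put $\nu=\sup_{x\in\Delta_k}|F_Z(x)-F(x)|$.

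The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a uniform sign vector $v$, a square matrix $W$ and an absolute constant $c>0$,

$$\Pr\big[|v^\top Wv-\operatorname{tr}W|>t\big]\le2\exp\big(-c\min\{t^2/\|W\|_F^2,\ t/\|W\|_{\rm op}\}\big).$$

Apply it to $W=(I_R\otimes Y)/(dR)$, where $\|Y\|_{\rm op}\le1$. The deviation $|\operatorname{tr}(Z^\top YZ)-\operatorname{tr}(Y)/d|$ is at most $2$, so it exceeds $t$ with probability at most $2e^{-cdRt^2/2}$. By a union bound, its maximum over $k^l$ such matrices has $L^2$ norm $O(\sqrt{l\log k/(dR)})$ for $l\ge1$.

Let $Y_j=I-\Sigma_j/\kappa$, which has norm at most $1-1/\kappa$. Then

$$S(x)^{-1}=\frac1\kappa\sum_{l\ge0}\Big(\sum_jx_jY_j\Big)^l.$$

The $l$th power is a convex combination of $k^l$ fixed products, and the term $l=0$ has no deviation. Minkowski's and Jensen's inequalities give

$$\|\nu\|_{L^2}\le O\left(\sqrt{\frac{\log k}{dR}}\right)\cdot\frac1\kappa\sum_{l\ge1}\Big(1-\frac1\kappa\Big)^l\sqrt l=O\left(\sqrt{\frac{\kappa\log k}{dR}}\right).$$

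**Step 3: The mechanism.** Take $R=\lceil C\kappa^3\log k/(d\eta^2)\rceil$ for a large constant $C$. If $R\ge d$, use $Z=I/\sqrt d$ and $R=d$ instead. Apply Theorem 2 to $F_Z$ with parameter $\eta/2$. Truthfulness, IR and feasibility hold for every $Z$.

Both losses are at least $1/\kappa$ on $\Delta_k$, so by homogeneity they agree everywhere within a factor $1+\kappa\nu$. The approximation ratio for $F$ is thus at most $(1+\eta/2)\,\mathbb E(1+\kappa\nu)^2\le1+\eta$.

To answer a query, normalize $\pi/p$ to $x\in\Delta_k$ and form $S(x)$ in $O(kd^2)$ operations. Conjugate gradients computes $V=S(x)^{-1}Z$ to error $\epsilon/\mathrm{poly}(\kappa)$ in $O(Rd^2\sqrt\kappa\log(\kappa/\epsilon))$ operations. Put $U=V/\langle Z,V\rangle$, noting that the exact denominator is at least $1/\kappa$. Forming $UU^\top$ and all the numbers $\langle\Sigma_j,UU^\top\rangle/p_j$ takes $O((R+k)d^2)$ further operations.

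This is an $\epsilon$-oracle for $F_Z$. Multiplying its cost by $T$ gives the first bound. The second follows from $\min\{d,1/(d\eta^2)\}\le1/\eta$. ∎

## D. Proof of Theorem 4

### D.1. The instances

Take $B=1$ and a sufficiently large integer $N$. Set

$$K=\lceil N\log N\rceil,\quad J=N^3,\quad\gamma=\frac1{40\sqrt N},\quad\xi=\frac\gamma N,\quad\lambda=\sqrt{2\log K},\quad\zeta=\frac1{(200K)^2}.$$

There are $K$ *principal* sellers, numbered $1,\dots,K$, and $K$ *blocks* of $2J$ further sellers each. For $x\in\mathbb R^k$, let $m_i$ be the sum of the coordinates in block $i$. Let $y^i\in\mathbb R^J$ be the first half of that block minus its second half, and put $y=(y^1,\dots,y^K)$.

**Pieces.** There are two *public* pieces, $0$ and $\ell_0(x)=\lambda\sqrt{\|y\|_2^2+\xi^2}-\gamma/2$. For $i\in[K]$, $v\in\{\pm1\}^J$ and $u\in\{0,\dots,N-1\}$, there is a *candidate*

$$\ell_{i,v,u}(x)=\langle v,y^i\rangle+\gamma(18m_i-10)-u\xi.$$

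Each candidate is independently *present* with probability $2^{-J}$. The *open instance* uses the public pieces and the present candidates. The *$i$-closed instance* also uses the piece $\bar\ell_i(x)=\gamma(18m_i-11)$.

Call the draw *good* if every block has at most $2N$ present candidates, and any two of them in the same block have $|\langle v,v'\rangle|\le J/(4N)$. By the Chernoff and Hoeffding bounds, this fails with probability at most $K(e^{-N/3}+2N^2e^{-N/32})\le0.1$.

**Smoothing.** Put $\iota=1/\log(2NK+3)$. For a vector $z$ of piece values, define

$$\operatorname{sm}(z)=\max_\mu\Big\{\langle\mu,z\rangle+\frac\xi2\big(1-\|\mu\|_{1+\iota}^2\big)\Big\}\ge\max_jz_j,$$

where $\mu$ ranges over probability vectors. This function is convex and nondecreasing, and its gradient is the unique maximizer $\mu$.

Call entry $j$ *active* if $z_j\ge\max z-\xi$. The partial derivatives of $\frac12\|\mu\|_{1+\iota}^2$ lie in $[0,1]$, so the optimality conditions force $\mu_j=0$ on inactive entries. Deleting inactive entries therefore changes neither the value nor the maximizer.

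**The loss.** Define $F=1/g$ by

$$\phi(x)=\frac12\sum_{i=1}^K\left(\frac{3-4m_i}{12K}-x_i\right)_+^2+\frac{\xi}{\log^2N}\operatorname{sm}(\text{pieces at }x),$$

$$g(w)=\|w\|_1\left(2-\phi\Big(\frac w{\|w\|_1}\Big)\right).$$

Since $\phi\ge0$, we always have $g(w)\le2\|w\|_1$.

**Lemma 2.** *For a good draw, the open and closed instances are $\Lambda_0$-regular for an absolute constant $\Lambda_0$.*

*Proof.* The function $\frac12\|\cdot\|_{1+\iota}^2$ is $\iota$-strongly convex in its own norm (Ball et al., 1994). In dimension at most $2NK+3$, that norm is at least $\|\cdot\|_1/e$. Thus $\nabla\operatorname{sm}$ is $e^2/(\iota\xi)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

Every piece is convex and has a gradient of $\ell_\infty$ norm at most $\lambda$ that is $\lambda/\xi$-Lipschitz from $\ell_1$ to $\ell_\infty$. The sum of squares is convex and $1$-smooth in $\ell_1$. By the chain rule, $\phi$ is convex and $C$-smooth in $\ell_1$ on all of $\mathbb R^k$, for an absolute $C$. The standard inequality for smooth convex functions gives

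$$\|\nabla\phi(x)-\nabla\phi(x')\|_\infty^2\le2CD_\phi(x,x'),$$

where $D_\phi$ is the Bregman divergence of $\phi$.

The function $g$ is the perspective of a concave function, so it is concave and homogeneous. On the simplex,

$$\nabla g=(2+\psi)\mathbf1-\nabla\phi,\qquad\psi(x)=\langle\nabla\phi(x),x\rangle-\phi(x),$$

and $D=D_\phi$. There $\phi$ and $\|\nabla\phi\|_\infty$ tend to zero uniformly as $N$ grows, so $\partial_jg\in[1,3]$. Finally,

$$\psi(x)-\psi(x')=\langle\nabla\phi(x)-\nabla\phi(x'),x\rangle-D_\phi(x,x')\le\|\nabla\phi(x)-\nabla\phi(x')\|_\infty,$$

and the same holds with $x$ and $x'$ exchanged. Hence $\|\nabla g(x)-\nabla g(x')\|_\infty^2\le8CD(x,x')$. ∎

**Lemma 3** (Replaceable and indispensable sellers). *Fix a good draw and $i\in[K]$.*

*(a) In the open instance, some $x\in\Delta_k$ has $x_i=0$ and $g(x)=2$.*

*(b) In the $i$-closed instance, some $x\in\Delta_k$ has $x_i=1/(4K)$ and $g(x)=2$.*

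*(c) In the $i$-closed instance, $\|w\|_1\le1$ and $g(w)>2-\zeta$ imply $w_i\ge1/(144K)$.*

*Proof.* (a) Let $s$ be the sum of the vectors $v$ of the present candidates in block $i$. Each such $v$ has $\langle v,s\rangle\in[J/2,3J/2]$, so $\|s\|_2^2\le3NJ$. Put $y^i=-s/(4J\sqrt N)$. Then

$$\|y^i\|_2\le\frac{\sqrt3}{4\sqrt J},\qquad\|y^i\|_1\le\frac34,\qquad\langle v,y^i\rangle\le-5\gamma.$$

Realize $y^i$ with nonnegative coordinates of total mass $m_i=3/4$. Divide the remaining mass equally among the principal sellers other than $i$. All the squares vanish. Every present candidate is at most $-3\gamma/2$, and $\ell_0\le\lambda N^{-3/2}-\gamma/2<-\xi$. Only the piece $0$ is active, so $\phi(x)=0$.

(b) Take $x_j=1/(4K)$ and $m_j=3/(4K)$ for all $j\in[K]$, with $y=0$. Again the squares vanish and only $0$ is active.

(c) The hypotheses give $\|w\|_1\ge1/2$ and $\phi(x)<\zeta$ at $x=w/\|w\|_1$. If $m_i\ge2/3$, then $\bar\ell_i(x)\ge\gamma$, and so $\phi(x)\ge\gamma\xi/\log^2N\ge1/(1600K^2)>\zeta$. Hence $m_i<2/3$. The $i$th square now gives $x_i\ge1/(36K)-\sqrt{2\zeta}\ge1/(72K)$. ∎

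### D.2. Few queries examine few blocks

An exact oracle call at $(\pi,p)$ is determined by the active pieces at the point $x\in\Delta_k$ proportional to $\pi/p$. Run an algorithm on the open instance, stopping it after $T$ queries. Say that block $i$ is *exposed* if, at some query $x$, we have $\bar\ell_i(x)\ge M(x)-\xi$, where $M(x)$ is the largest piece of the open instance.

If block $i$ is not exposed, then $\bar\ell_i$ is inactive at every query. The runs on the open and $i$-closed instances then coincide, and the two losses agree at all queried points.

**Lemma 4.** *For any fixed reports, $\sum_{i=1}^K\Pr[i\text{ is exposed}]\le10T/N$, where the probability is over the draw and the seed.*

*Proof.* Fix the seed, and reveal the presence of candidates only when needed. Process each query $x$ in two phases.

First, scan the candidates and public pieces in decreasing order of value. Inspect each candidate not inspected before, and stop at the first public piece or present candidate. Its value is $M(x)$. Every new inspection succeeds independently with probability $2^{-J}$, so this phase makes at most $2^J$ new inspections in expectation.

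Second, inspect all candidates with value in $[M(x)-\xi,M(x)]$. For each pair $(i,v)$, at most two values of $u$ qualify. At most one block has $m_i>1/2$, and it contributes at most $2^J$ pairs. In any other block,

$$\ell_{i,v,u}(x)\le\langle v,y^i\rangle-\gamma,\qquad M(x)-\xi\ge\ell_0(x)-\xi>\lambda\|y^i\|_2-\gamma.$$

A qualifying $v$ must therefore satisfy $\langle v,y^i\rangle>\lambda\|y^i\|_2$. By Hoeffding's inequality, at most $2^Je^{-\lambda^2/2}=2^J/K$ vectors do. The second phase thus makes at most $4\cdot2^J$ inspections.

After both phases, every candidate with value at least $M(x)-\xi$ has been inspected, so the oracle's answer is determined. The expected total number of inspected candidates is at most $5T2^J$.

Every candidate of block $i$ with $\langle v,y^i\rangle\ge0$ has value at least $\bar\ell_i(x)$. Exposing block $i$ therefore requires inspecting at least $N2^{J-1}$ of its candidates. Dividing the two counts proves the lemma. ∎

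### D.3. Completing the proof

**Part (i).** Choose the largest $N$ with $\eta<\zeta/40$. Then $N=\Theta\big(1/(\sqrt\eta\log(1/\eta))\big)$ and $k=O(\eta^{-2})$. Let seller $1$ report $2$ and all others report $1$. Count the algorithm's output $w$ as one additional query.

For a good draw, Lemma 3(a) gives $\mathrm{OPT}=1/2$ in the open instance. Markov's inequality, applied to the nonnegative variable $F(w)/\mathrm{OPT}-1$, shows that $g(w)\ge2/(1+10\eta)>2-\zeta$ with probability at least $0.9$.

On this event block $1$ is exposed. Otherwise Lemma 3(c) would give $w_1\ge1/(144K)$, and feasibility would give $g(w)\le2(1-w_1)<2-\zeta$. So block $1$ is exposed with probability at least $0.81$, and Lemma 4 yields $T+1\ge N/20$.

**Part (ii).** Choose the largest $N$ with $\eta\log(e/\eta)\le\zeta/1440$. Then $KN=\Theta\big(1/(\eta\log^2(1/\eta))\big)$ and $k=O(\eta^{-2})$.

Fix a good draw and $i\in[K]$. Let $w(t)$ be the allocation when seller $i$ reports $1+t$ and all others report $1$. Let $\Pi_i=P_i(\mathbf1)-w_i(0)$. This quantity is determined by the run at the reports $\mathbf1$. For every seed, $w_i(t)$ is nonincreasing, and (1) gives

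$$\Pi_i=\int_0^1w_i(t)\,dt.$$

*Open instance.* By Lemma 3(a), $\mathrm{OPT}=1/2$ for every $t$. Feasibility gives $g(w(t))\le2(1-tw_i(t))$, so $F(w(t))/\mathrm{OPT}\ge1+tw_i(t)$. Hence $\mathbb Ew_i(t)\le\min\{1,\eta/t\}$, and integration gives $\mathbb E\Pi_i\le\eta\log(e/\eta)$. By Markov's inequality,

$$\Pr[\Pi_i\ge\zeta/144]\le0.1.$$

*Closed instance.* Put $t_0=K\zeta$. Rescaling the point of Lemma 3(b) shows that $\mathrm{OPT}\le(1+\zeta/4)/2$ at $t_0$. With probability at least $0.9$,

$$g(w(t_0))\ge\frac2{(1+10\eta)(1+\zeta/4)}>2-\zeta.$$

On this event, Lemma 3(c) and monotonicity give $\Pi_i\ge t_0w_i(t_0)\ge\zeta/144$.

For every good draw, the runs at $\mathbf1$ on the open and $i$-closed instances therefore differ with probability at least $0.8$. It follows that the run at $\mathbf1$ on the open instance exposes each block with probability at least $0.72$. Lemma 4 gives $T\ge KN/20$, which proves (ii). ∎
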